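# The optimal rate of asymptotic regularity for Cesàro type means of nonexpansive mappings in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a closed convex set of finite diameter $D$ in a complete CAT(0) space, and let $A_nx$ be the Cesàro type (inductive) mean of $x,Tx,\dots,T^nx$. We prove that $d(A_nx,TA_nx)\le 7D/\sqrt{\log n}$ for $n\ge2$. We also construct a two-dimensional example in which a single orbit attains this order for infinitely many $n$. In Hilbert spaces the bound is $D/\sqrt n$. The order $1/\sqrt{\log n}$ is also the optimal worst-case rate for $d(x_n,Tx_n)$ in the proximal point algorithm of Chang, Wen and Yao, when the averaging weights are bounded away from zero and the proximal step sizes are arbitrary. The examples for the algorithm depend on $n$ and use unbounded step sizes.

*Keywords:* Cesàro type mean, inductive mean, CAT(0) space, asymptotic regularity, proximal point algorithm.

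*2020 MSC:* 47H09, 47H25, 47J25, 53C23.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and $F(T)$ is the set of fixed points of $T:C\to C$. We call $T$ *asymptotically nonexpansive* with sequence $\{k_n\}\subset[1,\infty)$ if each $T^n$ is $k_n$-Lipschitz and $k_n\to1$. It is *nonexpansive* if one can take $k_n\equiv1$.

In 1975, Baillon [4] showed that, for a nonexpansive self-mapping of a bounded closed convex set in a Hilbert space, the means $A_nx=\frac1{n+1}\sum_{j=0}^nT^jx$ converge weakly to a fixed point. The usual proof starts from the estimate

$$\|A_nx-TA_nx\|\le \frac{\operatorname{diam}C}{\sqrt{n+1}}. \tag{1.1}$$

Bruck [7] proved that the left side tends to zero uniformly in uniformly convex Banach spaces. Shimizu and Takahashi [19] obtained a version for asymptotically nonexpansive mappings in Hilbert spaces.

In a CAT(0) space one may replace the average by the barycenter, as Khatibzadeh and Pouladi [13] do. The proof of (1.1) then carries over by the variance inequality, but each mean requires solving a minimization problem. The explicit alternative is the *Cesàro type mean* $A_nx=\frac1{n+1}\bigoplus_{j=0}^nT^jx$. With the usual recursive meaning of $\bigoplus$ (see [10]), which we adopt throughout, it is

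$$A_0x=x,\qquad A_nx=\frac n{n+1}A_{n-1}x\oplus\frac1{n+1}T^nx. \tag{1.2}$$

This is Sturm's inductive mean [20] of the orbit. Inductive means are known to converge for independent identically distributed samples [17, 20], periodic sequences [15] and Kronecker systems [1]. Tang, Chang and Dong [21] used Cesàro type means to approximate fixed points.

Bačák [2] brought the proximal point algorithm to CAT(0) spaces in 2013, and Cholamjiak, Abdou and Cho [9] combined it with fixed point iterations. In 2016, Chang, Wen and Yao [8] proposed the following scheme, where $x_1\in C$ and $f:C\to(-\infty,\infty]$ is proper, convex and lower semicontinuous:

$$\begin{cases} z_n=\operatorname{argmin}_{y\in C}\big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\big],\\ y_n=(1-\beta_n)x_n\oplus\beta_nA_nz_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT^ny_n.\end{cases} \tag{1.3}$$

Their main theorem asserts Δ-convergence to a point of $\Omega=F(T)\cap\operatorname{argmin}f$. It assumes that $\Omega\neq\emptyset$, that $\inf\lambda_n>0$, that $\alpha_n,\beta_n$ stay in a compact subinterval of $(0,1)$, and that

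$$\sum_n\Big(\max\Big\{k_n,\ \frac1{n+1}\sum_{j=0}^nk_j\Big\}-1\Big)<\infty .$$

For $n\ge j$ the $n$th term is at least $(k_j-1)/(n+1)$, so this condition holds exactly when $k_n\equiv1$. The scheme was studied further in [12]. The central step in [8] is the asymptotic regularity $d(x_n,Tx_n)\to0$, for which no rate is given. For the Mann iteration with a constant parameter, Leuştean [14] showed that the Hilbert space rate $O(n^{-1/2})$ persists in CAT(0) spaces. This suggests the following question.

**Question.** Do the mean (1.2) and the algorithm (1.3) have a rate of asymptotic regularity that is valid in all complete CAT(0) spaces? Can it be polynomial, as in (1.1)?

We show that such a rate exists for nonexpansive mappings on bounded sets, and that its optimal order is $1/\sqrt{\log n}$. Thus, for small $\varepsilon$ and $\operatorname{diam}C=1$, the number of terms needed to guarantee $d(A_nx,TA_nx)\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-2}))$. In Hilbert spaces $\varepsilon^{-2}$ terms suffice. For (1.3), the weights are assumed to be bounded away from zero, and optimality refers to bounds that are uniform in $f$ and $\{\lambda_n\}$. We know of no earlier rate for either sequence in general CAT(0) spaces.

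Section 3 contains the upper bounds. It also shows that, on bounded sets, asymptotic regularity holds for every asymptotically nonexpansive mapping, with no summability condition. The main tool is a discrete version of the weighted energy-dissipation functionals used for gradient flows by Ilmanen [11], Mielke and Stefanelli [16], and Rossi, Savaré, Segatti and Stefanelli [18]. Section 4 contains the examples.

## 2. Preliminaries

The facts quoted in this section can be found in [3, 5, 20]. The point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$ is denoted by $(1-t)x\oplus ty$. Every CAT(0) space satisfies

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y), \tag{2.1}$$

$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y'), \tag{2.2}$$

$$d^2(x,z)+d^2(y,w)\le d^2(x,y)+d^2(y,z)+d^2(z,w)+d^2(w,x). \tag{2.3}$$

We do not use the many-point form of (2.1) stated in [8, (2.9)]. It fails for the three ends of an equilateral tripod, with equal weights and $z$ the center.

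By (2.2), $A_n$ is nonexpansive whenever $T$ is. The resolvent $J_{\lambda_n}:x_n\mapsto z_n$ in (1.3) is nonexpansive and fixes the minimizers of $f$. A finite product of complete CAT(0) spaces, with a weighted $\ell^2$ metric, is a complete CAT(0) space whose geodesics are computed coordinatewise.

**Lemma 2.1** ([3, 20])**.** *Let $Y$ be a complete CAT(0) space and $\mu>0$. Let $E:Y\to[0,\infty)$ be continuous and satisfy*

$$E((1-t)u\oplus tv)\le(1-t)E(u)+tE(v)-\mu t(1-t)d^2(u,v)$$

*for all $u,v\in Y$ and $t\in[0,1]$. Then $E$ has a unique minimizer $u$, and $\mu d^2(u,v)\le E(v)-E(u)$ for all $v\in Y$.*

The *Euclidean cone* over a metric space $\Gamma$ consists of the points $[r,\xi]$ with $r\ge0$ and direction $\xi\in\Gamma$. All points $[0,\xi]$ are identified with the apex $o$, and

$$d^2([r,\xi],[r',\xi'])=r^2+r'^2-2rr'\cos\min\{\pi,d_\Gamma(\xi,\xi')\}.$$

**Lemma 2.2** ([5, Chapter I.5 and Theorem II.3.14])**.** *The Euclidean cone over a complete metric tree is a complete CAT(0) space. The cone over a segment of length $\omega<\pi$ is a convex subset, isometric to a plane sector of angle $\omega$. If the directions of two points are at distance at least $\pi$, the geodesic between them passes through $o$.*

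The next lemma uses the implicit iteration of Browder [6].

**Lemma 2.3.** *Let $\operatorname{diam}C\le D$ and let $T:C\to C$ be nonexpansive. For $\varepsilon>0$ put $G(\varepsilon)=\{w\in C:d(w,Tw)\le\varepsilon D\}$. Then $G(\varepsilon)$ is nonempty and $T$-invariant. For $x,y\in C$, $t\in[0,1]$ and $h>0$,*

$$d\big((1-t)x\oplus ty,\ G(2\varepsilon/h^2)\big)\le(1-t)\,d(x,G(\varepsilon))+t\,d(y,G(\varepsilon))+hD .$$

*Proof.* Invariance is clear. For $p\in C$ and $0<s<1$, the contraction $w\mapsto sp\oplus(1-s)Tw$ has a fixed point $p'$. Since $d(p',Tp')=s\,d(p,Tp')$, we have $p'\in G(s)$. In particular, all the sets $G(\varepsilon)$ are nonempty.

We may assume that $s:=2\varepsilon/h^2<1$. By (2.2), it suffices to prove $d(p,p')\le hD$ when $p=(1-t)x\oplus ty$ with $x,y\in G(\varepsilon)$. We have

$$d^2(Tp',x)\le d^2(Tp',Tx)+2\varepsilon D^2\le d^2(p',x)+2\varepsilon D^2.$$

By (2.1), $d^2(p',x)\le sd^2(p,x)+(1-s)d^2(Tp',x)$. Hence $d^2(p',x)\le d^2(p,x)+h^2D^2$, and the same holds for $y$. Applying (2.1) again gives

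$$d^2(p,p')\le(1-t)d^2(p,x)+td^2(p,y)+h^2D^2-t(1-t)d^2(x,y)=h^2D^2. \qquad\square$$

## 3. Rates of asymptotic regularity for the Cesàro type mean and the proximal point algorithm in CAT(0) spaces

**Theorem 3.1.** *Let $\operatorname{diam}C\le D<\infty$ and let $T:C\to C$ be asymptotically nonexpansive with sequence $\{k_n\}$. Let $n,l\ge1$ be such that*

$$\delta:=\frac ln+k_l^2-1<1 .$$

*Then for every $x\in C$ there is $w\in C$ with*

$$d(A_nx,w)\le\frac{3D}{\sqrt{\log(1/\delta)}},\qquad d(w,T^lw)\le8D\delta^{1/6}. \tag{3.1}$$

*Moreover,*

$$d(A_nx,T^lA_nx)\le\frac{7D}{\sqrt{\log(1/\delta)}}. \tag{3.2}$$

*In particular, if $T$ is nonexpansive, then $d(A_nx,TA_nx)\le7D/\sqrt{\log n}$ for all $n\ge2$.*

*Proof.* Put $L=\log(1/\delta)$ and $m_j=A_jx$. Inequality (3.2) is trivial for $L\le49$. For $L>49$ it follows from (3.1), because $3(1+k_l)+8\sqrt L\,e^{-L/6}<7$. If $L\le12$, then $8\delta^{1/6}>1$, so (3.1) holds with $w=m_n$. It remains to prove (3.1) for $L>12$.

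We compare the means with the minimizer of an energy on trajectories. Since $n\ge e^L\ge2L$, the integer $N=\lceil2n/L\rceil+1$ satisfies $2\le N\le3n/L\le n/4$. Put $q=1-1/N$. Then

$$q^{-n}\le e^{n/(N-1)}\le\delta^{-1/2}. \tag{3.3}$$

For $u=(u_N,\dots,u_n)\in C^{n-N+1}$ define

$$E(u)=\sum_{j=N}^nq^j\,d^2(u_j,T^jx)+N\sum_{j=N+1}^njq^j\,d^2(u_{j-1},u_j).$$

By (2.1), (2.2) and Lemma 2.1, $E$ has a minimizer $u$, and

$$\sum_{j=N}^nq^jd^2(u_j,v_j)\le E(v)-E(u),\qquad v\in C^{n-N+1}. \tag{3.4}$$

We show that $w=u_n$ satisfies (3.1). Put $u_{n+1}=u_n$, $s_j=d(u_{j-1},u_j)$ and $b_j=(N-1)(j+1)$. For $N<j\le n$, the point $u_j$ minimizes on $C$ the function

$$\varphi_j(z)=d^2(z,T^jx)+Nj\,d^2(z,u_{j-1})+b_j\,d^2(z,u_{j+1}).$$

For $j=n$ the last term does not occur in $E$, but it is itself minimal at $u_n$.

**(I)** We first show that

$$s_j\le D/j,\qquad N<j\le n+1. \tag{3.5}$$

Suppose $s_j>0$, and move $u_j$ a small distance $t$ towards $u_{j-1}$. By the triangle inequality, the increment of $\varphi_j$ is at most $2t(D-Njs_j+b_js_{j+1})+O(t^2)$. The increment is nonnegative, so

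$$Njs_j\le D+(N-1)(j+1)s_{j+1}.$$

This also holds when $s_j=0$. Since $s_{n+1}=0$, backward induction gives (3.5).

**(II)** Next we estimate $d(m_n,u_n)$. For $N\le j\le n$ put

$$F_j=d^2(m_j,u_j),\qquad P_j=d^2(m_j,u_{j+1})-F_j,\qquad Q_j=b_jP_j .$$

Then $Q_n=0$. Also $|P_j|\le2Ds_{j+1}$, so $|Q_j|\le2ND^2$ by (3.5).

Let $N<j\le n$. From (1.2), (2.1) and $d(m_j,T^jx)=\frac j{j+1}d(m_{j-1},T^jx)$ we obtain

$$(j+1)F_j+d^2(m_j,T^jx)\le j(F_{j-1}+P_{j-1})+d^2(u_j,T^jx).$$

Lemma 2.1 gives $\varphi_j(u_j)+(1+Nj+b_j)F_j\le\varphi_j(m_j)$. When these two inequalities are added, the terms containing $T^jx$ cancel. After dropping $b_js_{j+1}^2$ from the left side we get

$$(j+2)F_j\le jF_{j-1}+jP_{j-1}+Q_j+Nj\big[d^2(m_j,u_{j-1})-F_j-s_j^2\big].$$

Apply (2.3) to $m_j,m_{j-1},u_{j-1},u_j$. It shows that the bracket is at most $-P_{j-1}+d^2(m_{j-1},m_j)$. Since $d(m_{j-1},m_j)\le D/(j+1)$, it follows that

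$$(j+1)(j+2)F_j\le j(j+1)F_{j-1}+(j+1)(Q_j-Q_{j-1})+ND^2. \tag{3.6}$$

Summation by parts gives

$$\sum_{j=N+1}^n(j+1)(Q_j-Q_{j-1})=-(N+2)Q_N-\sum_{j=N+1}^{n-1}Q_j\le2N(n+1)D^2.$$

Summing (3.6) and using $N\ge2$, we therefore obtain

$$(n+1)(n+2)F_n\le\big[(N+1)(N+2)+2N(n+1)+N(n-N)\big]D^2\le3N(n+2)D^2.$$

Hence $F_n\le3ND^2/n\le9D^2/L$, which is the first inequality in (3.1).

**(III)** Finally we estimate $d(u_n,T^lu_n)$. Define $v_j=T^lu_{\max\{j-l,N\}}$ for $N\le j\le n$. The first $l$ terms of the first sum in $E(v)$ total at most $lD^2$, and the first $l$ terms of the second sum vanish. Both $q^j$ and $jq^j$ are nonincreasing for $j\ge N$. So every remaining term, of index $j$, is at most $k_l^2$ times the corresponding term of $E(u)$ of index $j-l$. Thus

$$E(v)\le lD^2+k_l^2E(u).$$

Also $E(u)\le E(x,\dots,x)\le nD^2$. Hence $E(v)-E(u)\le n\delta D^2$, and (3.3) and (3.4) give

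$$\sum_{j=N}^nd^2(u_j,v_j)\le n\delta^{1/2}D^2 .$$

Put $\eta=\delta^{1/6}<1/4$. The interval $[(1-\eta)n,n]$ contains at least $\eta n$ integers, so one of them, say $j$, satisfies $d(u_j,v_j)\le\eta D$. Since $l\le\eta n$, we have $j-l\ge(1-2\eta)n\ge n/2$, and so $v_j=T^lu_{j-l}$. By (3.5), $d(u_n,u_j)\le2\eta D$ and $d(u_n,u_{j-l})\le4\eta D$. As $k_l\le5/4$,

$$d(u_n,T^lu_n)\le2\eta D+\eta D+4k_l\eta D\le8\eta D. \qquad\square$$

**Theorem 3.2.** *Let $\operatorname{diam}C\le D<\infty$ and $0<a<1$. Let $\{x_n\}$ be generated by (1.3) with $\alpha_n,\beta_n\in[a,1]$ and arbitrary $\lambda_n>0$.*

*(i) If $T$ is nonexpansive, then $d(x_n,Tx_n)\le7D/\sqrt{\log n}$ for all $n\ge n_0$, where $n_0$ depends only on $a$.*

*(ii) If $T$ is asymptotically nonexpansive, then $\sup_{x\in C}d(A_nx,TA_nx)\to0$ and $d(x_n,Tx_n)\to0$.*

*Proof.* (i) Rescale so that $D=1$, and let $n\ge4$. By (3.1) with $l=1$,

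$$d(A_jz_j,G(\varepsilon))\le\sigma\quad\text{for }j\ge n/2,\qquad\text{where }\ \varepsilon=8(n/2)^{-1/6},\quad \sigma=\frac3{\sqrt{\log(n/2)}} .$$

Let $0<h<1$ and let $m\le n/2$ be a positive integer. Put $\varepsilon_i=(2/h^2)^i\varepsilon$ and $e_i=d(x_{n-m+i},G(\varepsilon_{2i}))$. For $j=n-m+i<n$, Lemma 2.3 gives

$$d(T^jy_j,G(\varepsilon_{2i+1}))\le d(y_j,G(\varepsilon_{2i+1}))\le(1-\beta_j)e_i+\beta_j\sigma+h .$$

A second application gives

$$e_{i+1}\le(1-\alpha_j\beta_j)e_i+\alpha_j\beta_j\sigma+2h.$$

Since $\alpha_j\beta_j\ge a^2$ and $e_0\le1$, we get $e_m\le\sigma+2h/a^2+(1-a^2)^m$. Therefore

$$d(x_n,Tx_n)\le2e_m+\varepsilon_{2m}\le2\sigma+\frac{4h}{a^2}+2(1-a^2)^m+\Big(\frac2{h^2}\Big)^{2m}\varepsilon. \tag{3.7}$$

For large $n$ take $h=1/\log n$ and $m=\lceil a^{-2}\log(1/h)\rceil$. The last term is then $n^{-1/6+o(1)}$, so the right side is $(6+o(1))/\sqrt{\log n}$. The $o(1)$ terms depend only on $n$ and $a$. This proves (i).

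(ii) For all $p\in C$ and $l\ge1$,

$$d(p,Tp)\le d(p,T^{l+1}p)+k_1d(p,T^lp). \tag{3.8}$$

The first claim follows from (3.2) and (3.8), on letting $n\to\infty$ and then $l\to\infty$.

Let $\mathcal S$ be the set of sequences $\{w_n\}\subset C$ with $d(w_n,Tw_n)\to0$. It contains $\{A_nz_n\}$, and it contains $\{T^nw_n\}$ whenever it contains $\{w_n\}$. Suppose $\{v_n\},\{w_n\}\in\mathcal S$ and $p_n\in[v_n,w_n]$. Then (2.1) with $z=T^lp_n$ gives

$$\limsup_n d^2(p_n,T^lp_n)\le(k_l^2-1)D^2,$$

so $\{p_n\}\in\mathcal S$ by (3.8). Consequently, for $\{w_n\}\in\mathcal S$, the sequence

$$w'_{n+1}=(1-\alpha_n)w_n\oplus\alpha_nT^n\big((1-\beta_n)w_n\oplus\beta_nA_nz_n\big)$$

also lies in $\mathcal S$. By (2.2), $d(x_{n+1},w'_{n+1})\le k_n(1-a^2)d(x_n,w_n)$. Hence the finite number $r=\inf_{\{w_n\}\in\mathcal S}\limsup_nd(x_n,w_n)$ satisfies $r\le(1-a^2)r$. So $r=0$, and $\limsup_nd(x_n,Tx_n)\le(1+k_1)r=0$. $\square$

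*Remark 3.3.* The proof uses nothing about $z_n$ except that $z_n\in C$. Suppose $C$ is unbounded, $T$ is nonexpansive and $p\in\Omega$. Then the whole iteration stays in the closed ball of $C$ with center $p$ and radius $d(x_1,p)$, and this ball is $T$-invariant. So (i) holds with $D=2d(x_1,p)$. This covers the hypotheses of [8, Theorem 3.1].

In Hilbert spaces the same argument beats every power of $\log n$.

**Corollary 3.4.** *In Theorem 3.2(i), let $X$ be a Hilbert space. Then $\|x_n-Tx_n\|=O(D(\log n)^{-s})$ for every $s>0$, with a constant depending only on $a$ and $s$.*

*Proof.* By (1.1), inequality (3.7) holds with $\sigma=0$ and $\varepsilon=(n/2)^{-1/2}$. Take $h=(\log n)^{-s}$ and $m=\lceil a^{-2}\log(1/h)\rceil$. $\square$

## 4. Lower bounds for the Cesàro type mean and the proximal point algorithm in CAT(0) spaces

**Theorem 4.1.** *For every sufficiently large integer $\nu$ there are a two-dimensional complete CAT(0) space $X$, a closed ball $C\subset X$ of positive diameter, a nonexpansive mapping $T:C\to C$ and a point $x\in C$ such that*

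$$d(A_nx,TA_nx)\ge10^{-4}\,\frac{\operatorname{diam}C}{\sqrt{\log n}}\qquad\text{for }n=\nu,\ \nu^{900},\ \nu^{900^2},\dots$$

*The space $X$ is the Euclidean cone over a locally finite metric tree.*

In the example, the orbit drags its mean around the apex of the cone. The mapping $T$ pushes points towards the apex, strongly outside a spiral and very weakly inside it. The radius of the mean is comparable to the average of the earlier radial coordinates of the orbit. When the spiral closes in quickly, the mean is left outside it.

*Proof.* We carry out the construction with an integer parameter $M\ge2$. Here $M=2$ suffices, and larger values are needed for Theorem 4.2. Put

$$K=15M,\qquad\Lambda=4\log K,\qquad B=2K\Lambda .$$

Throughout, $\nu$ is sufficiently large in terms of $M$ alone. For $i\ge1$ let

$$n_1=\nu,\qquad n_{i+1}=n_i^{K^2},\qquad p_i=\log n_i,\qquad h_i=p_i^{-1/2}.$$

Then $h_{i+1}=h_i/K$, and we may assume $Kh_1\le1$.

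**(I) The space.** Write $\hat\jmath=\max\{j,\nu\}$ and put

$$\tau_j=\Lambda\frac{\sqrt{\log\hat\jmath}}{\hat\jmath},\qquad\theta_0=0,\qquad\theta_j=\tau_1+\dots+\tau_j .$$

The numbers $\tau_j$ are nonincreasing and less than $1$, and $\theta_j\to\infty$. Let $\Gamma$ be the half-line $[0,\infty)$ with a segment of length $\pi/2$, called the $j$th tooth, attached by one end at each $\theta_j$. Let $X$ be the Euclidean cone over $\Gamma$.

Then $X$ is the union of the cone $\Sigma=\{[r,\theta]:r,\theta\ge0\}$ over the half-line and the cones $\Pi_j$ over the teeth. Each $\Pi_j$ is a quarter plane. We give it Cartesian coordinates $(r,t)_j$, with $r,t\ge0$, so that $(r,0)_j=[r,\theta_j]$.

Define the spirals

$$R_i(\theta)=h_i\exp\big(\tfrac12h_i|\theta-\theta_{n_i}|\big).$$

They satisfy

$$\begin{aligned}R_i(\theta_j)&\ge Kh_i&&\text{if }j\le n_i/2,\\ R_i(\theta_j)&\ge h_i\max\Big\{1,\frac{j+1}{n_i+1}\Big\}&&\text{for all }j,\\ R_i(\theta_j)&\ge h_in_i\ge1&&\text{if }i\ge2,\ j\le\sqrt{n_i}.\end{aligned} \tag{4.1}$$

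For the first line, use $\theta_{n_i}-\theta_j\ge\frac12n_i\tau_{n_i}=\frac12\Lambda\sqrt{p_i}$. For the second, use $\theta_j-\theta_{n_i}\ge\Lambda\sqrt{p_i}\,\log\frac{j+1}{n_i+1}$ when $j\ge n_i$. For the third, sum $\tau_l$ over $\sqrt{n_i}<l\le n_i$ to get $\theta_{n_i}-\theta_j\ge\Lambda\sqrt{p_i/2}\,(p_i/2-1)\ge2p_i^{3/2}$.

**(II) The mapping.** Put

$$g_i(r,\theta)=\int_0^r\min\Big\{1,\frac t{R_i(\theta)}\Big\}^{p_i}dt,\qquad g=\sup_ig_i .$$

Each $g_i$, and hence $g$, is nondecreasing and $1$-Lipschitz in $r$ and takes values in $[0,r]$. Moreover,

$$r-R_i(\theta)\le g_i(r,\theta)\le\frac r{p_i}\Big(\frac r{R_i(\theta)}\Big)^{p_i}. \tag{4.2}$$

By (4.1), $R_i(\theta)\to\infty$ as $i\to\infty$ for each $\theta$. So $g_i\to0$ pointwise, and the supremum defining $g$ is attained.

Let $r>0$ and $\theta\ne\theta_{n_i}$, and put $s=\min\{1,r/R_i(\theta)\}$. Direct computation gives

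$$\partial_rg_i=s^{p_i},\qquad\partial_\theta g_i=-\frac{p_i}{p_i+1}R_i'\,s^{p_i+1},\qquad g_i\ge\frac{R_i\,s^{p_i+1}}{p_i+1}.$$

Since $(R_i')^2=R_i^2/(4p_i)$ and $r\ge R_is$, we obtain

$$(\partial_\theta g_i)^2\le\tfrac14\,r\,g_i\,\partial_rg_i. \tag{4.3}$$

Let $\psi:[0,\infty)\to[0,\infty)$ be affine on each $[\theta_j,\theta_{j+1}]$, with $\psi(\theta_j)=\theta_{j+1}$. It is $1$-Lipschitz because $\{\tau_j\}$ is nonincreasing. Define continuous maps $T:X\to X$ and $\chi:X\to\mathbb R$ by

$$\begin{aligned}T[r,\theta]&=[r-g(r,\theta),\ \psi(\theta)],&\chi[r,\theta]&=\tfrac12g(r,\theta),\\ T(r,t)_j&=(r-g(r,\theta_j),\ t)_{j+1},&\chi(r,t)_j&=\tfrac12g(r,\theta_j).\end{aligned}$$

The definitions agree on $\Sigma\cap\Pi_j$, and $To=o$. We claim that

$$d^2(Tw,Tw')+|\chi(w)-\chi(w')|^2\le d^2(w,w'),\qquad w,w'\in X. \tag{4.4}$$

This says that $(T,\chi):X\to X\times\mathbb R$ is nonexpansive. By Lemma 2.2, every geodesic consists of at most three segments, each contained in $\Sigma$ or in one $\Pi_j$. So it suffices to treat such segments. On $\Pi_j$, and on radial segments of $\Sigma$, the claim holds because $g$ is nondecreasing and $1$-Lipschitz in $r$.

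There remains a non-radial geodesic segment $[r(t),\theta(t)]$ in $\Sigma\setminus\{o\}$, along which $\theta$ is strictly monotone. By (4.3), the $g_i$ have a common Lipschitz constant along it, so $g$ is Lipschitz there too. For almost every $t$, therefore, $g=g_i$ and $\dot g=\dot g_i$ for some $i$. Put $P=\partial_rg_i\in(0,1]$ and $Q=\dot\theta\,\partial_\theta g_i$, so that $\dot r=(\dot g-Q)/P$. By (4.3),

$$(\dot r-\dot g)^2+\tfrac14\dot g^2-\dot r^2=\tfrac54\dot g^2-2\dot g\dot r\le\frac{2\dot gQ-\frac34\dot g^2}{P}\le\frac{4Q^2}{3P}\le rg\,\dot\theta^2 .$$

Since $rg\le r^2-(r-g)^2$, this gives

$$(\dot r-\dot g)^2+(r-g)^2\dot\theta^2+\tfrac14\dot g^2\le\dot r^2+r^2\dot\theta^2 .$$

As $\psi$ is $1$-Lipschitz, $(T,\chi)$ does not increase the length of the segment. This proves (4.4). In particular, $T$ is nonexpansive.

**(III) The orbit.** Let $r_0=Kh_1$ and $x=(r_0,B)_0$. Then $T^jx=(r_j,B)_j$, where $r_{j+1}=r_j-g(r_j,\theta_j)$. The sequence $\{r_j\}$ is nonincreasing. We claim that

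$$r_j\ge4Mh_i\qquad\text{whenever }j\le n_i/2. \tag{4.5}$$

Fix $i$ and put $\bar r=5Mh_i=Kh_i/3$. For $j\le n_i/2$ and every $l\ge1$,

$$R_l(\theta_j)\ge3\bar r\max\Big\{1,\frac{j+1}{n_l+1}\Big\}.$$

This follows from the first, second or third line of (4.1), according as $l=i$, $l<i$ or $l>i$. By (4.2) and $3^{-p_l}\le1/n_l$,

$$\sum_{j\le n_i/2}g(\bar r,\theta_j)\le\sum_{l\ge1}\frac{\bar r}{p_ln_l}\sum_{j\ge0}\min\Big\{1,\Big(\frac{n_l+1}{j+1}\Big)^2\Big\}\le\sum_{l\ge1}\frac{3\bar r}{p_l}\le\frac{6\bar r}{p_1}\le\frac{\bar r}5 .$$

Both $g$ and $r-g$ are nondecreasing in $r$, so

$$\min\{r_{j+1},\bar r\}\ge\min\{r_j,\bar r\}-g(\bar r,\theta_j).$$

Since $r_0\ge\bar r$, summation gives (4.5).

Apply (4.5) with the least admissible $i$. Either $i=1$ or $n_{i-1}<2j$, and in both cases $r_j\ge4/(15\sqrt{\log2\hat\jmath})$.

For an upper bound, (4.2) gives $r_{n_i+1}\le R_i(\theta_{n_i})=Kh_{i+1}$. Hence $r_j\le K/\sqrt{\log\hat\jmath}$ for all $j$. Splitting the following sum at $\sqrt{\hat\jmath}$, we get

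$$\sum_{l<j}r_l\le\sqrt{\hat\jmath}+1+\frac{\sqrt2K\hat\jmath}{\sqrt{\log\hat\jmath}}\le\frac{2K\hat\jmath}{\sqrt{\log\hat\jmath}} .$$

Since $\nu$ is large, the lower and upper bounds yield

$$3B\tau_j\le r_j,\qquad\tau_j\sum_{l<j}r_l\le B,\qquad j\ge1. \tag{4.6}$$

**(IV) The means.** Let $\Gamma_j$ be the union of $[0,\theta_j]$ and the teeth $0,\dots,j$. We prove by induction that there are numbers $U_j,V_j$ with

$$\frac12\sum_{l\le j}r_l\le U_j\le\sum_{l\le j}r_l,\qquad0\le V_j\le B, \tag{4.7}$$

such that $(j+1)\,d(o,A_jx)=(U_j^2+V_j^2)^{1/2}$ and the direction of $A_jx$ lies in $\Gamma_j$ at distance $\arctan(V_j/U_j)$ from $\theta_j$.

For $j=0$ take $U_0=r_0$ and $V_0=B$. For the inductive step write $U=U_{j-1}$, $V=V_{j-1}$ and $\tau=\tau_j$, and put

$$U'=U\cos\tau-V\sin\tau,\qquad V'=U\sin\tau+V\cos\tau .$$

By (4.6) and (4.7), $U\tau\le B$. Hence

$$0\le V'\le2B,\qquad U\ge U'\ge U-\tfrac12U\tau^2-B\tau\ge U-\tfrac12r_j\ge0. \tag{4.8}$$

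The segment of $\Gamma$ from the direction of $A_{j-1}x$ to that of $T^jx$ passes through $\theta_{j-1}$ and then $\theta_j$. Its part before $\theta_j$ has length $\arctan(V/U)+\tau$. This is less than $\pi$, and so it is at most $\pi/2$ because $U'\ge0$. Its part after $\theta_j$ has length $\arctan(B/r_j)<\pi/2$.

By Lemma 2.2, the cone over this segment is a convex plane sector. Place it in $\mathbb R^2$ with the direction $\theta_j$ along the positive first axis, so that

$$A_{j-1}x=\frac1j(U',-V'),\qquad T^jx=(r_j,B).$$

Then

$$A_jx=\frac1{j+1}(U'+r_j,\ B-V').$$

By (4.8), the numbers $U_j=U'+r_j$ and $V_j=|B-V'|$ satisfy (4.7). The direction of $A_jx$ lies on the segment, which is contained in $\Gamma_j$. This completes the induction.

Put $\rho_j=U_j/(j+1)$. At least half of the indices $0,\dots,n_i$ satisfy $j\le n_i/2$. So (4.5) and (4.7) give

$$d(A_jx,[\rho_j,\theta_j])\le\frac B{j+1},\qquad\rho_{n_i}\ge Mh_i. \tag{4.9}$$

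**(V) Conclusion.** Take $M=2$, so that $K^2=900$ and $B=240\log30<820$. Let $C$ be the closed ball with center $o$ and radius $2B$. It contains $x$, is $T$-invariant, and has diameter at most $4B$.

Let $n=n_i$. By (4.2) and (4.9), $T$ reduces the distance from $[\rho_n,\theta_n]$ to $o$ by $g(\rho_n,\theta_n)\ge\rho_n-h_i\ge h_i$. Therefore

$$d(A_nx,TA_nx)\ge h_i-\frac{2B}{n+1}\ge\frac{h_i}2\ge\frac{\operatorname{diam}C}{8B\sqrt{\log n}} .$$

Since $8B<10^4$, the theorem follows. $\square$

To pass to the algorithm (1.3), we must keep the outer power $T^n$ from erasing the displacement of the mean. We do this by storing the displacement in a shift on $\ell^2$.

**Theorem 4.2.** *For every $a\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are a closed ball $C$ of positive diameter in a complete CAT(0) space, a nonexpansive mapping $S:C\to C$, a Lipschitz convex function $f$ on $C$ with $F(S)\cap\operatorname{argmin}f\ne\emptyset$, and a point $x_1\in C$ such that the algorithm (1.3) for $S$ and $f$, with $\lambda_j=j!$ and any $\alpha_j,\beta_j\in[a,1]$, satisfies*

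$$d(x_n,Sx_n)\ge c\,\frac{\operatorname{diam}C}{\sqrt{\log n}} .$$

*Proof.* Use Steps (I)–(IV) above with $M=\lceil2/a\rceil$ and $\nu=n-1$. On $X\times\ell^2\times\mathbb R$ define

$$S(w,\xi,s)=\big(Tw,\ (\chi(w),\xi_1,\xi_2,\dots),\ s\big).$$

By (4.4), $S$ is nonexpansive. It fixes every point $(o,0,s)$. Put $\ell=d(o,x)\le2B$ and

$$e=(o,0,0),\qquad z=(x,0,\ell),\qquad x_1=(o,0,2\ell).$$

These points lie in the flat strip $[o,x]\times\{0\}\times\mathbb R$, where one sees that $z$ is the point of $Z=[e,z]$ nearest to $x_1$. Let $C$ be the closed ball with center $e$ and radius $4B$. Its diameter is $D=8B$. Put

$$f=\frac D{\nu!}\,d(\cdot,Z).$$

Then $e\in F(S)\cap\operatorname{argmin}f$. The resolvent $J_\lambda$ moves a point $w$ towards its nearest point in $Z$ by the distance $\min\{\lambda D/\nu!,\ d(w,Z)\}$. Indeed, $d(y,Z)\ge\max\{d(w,Z)-d(w,y),0\}$ for all $y$, with equality on that geodesic. In particular, $J_{\lambda_\nu}x_1=z$.

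Balls centered at $x_1$ are convex and $S$-invariant, so $d(x_{j+1},x_1)\le d(x_j,x_1)+Dj!/\nu!$. Hence $d(x_\nu,x_1)\le2D/\nu$. Let $x'$ be the result of the $\nu$th step of (1.3) applied to $x_1$ in place of $x_\nu$. This step is a nonexpansive mapping, so

$$d(x_n,x')\le2D/\nu. \tag{4.10}$$

We now compute $x'$. Write $\alpha=\alpha_\nu$ and $\beta=\beta_\nu$. The Cesàro type mean of $z,Sz,\dots,S^\nu z$ has the form $(A_\nu x,\bar\xi,\ell)$, where $A_\nu x$ is the mean for $T$ and

$$\bar\xi_1=\frac1{\nu+1}\sum_{j<\nu}\chi(T^jx)=\frac{r_0-r_\nu}{2(\nu+1)}\in\Big[0,\frac1\nu\Big] .$$

Put $w=(1-\beta)o\oplus\beta A_\nu x$. The $\ell^2$ component of $x'$ is

$$\alpha\big(\chi(T^{\nu-1}w),\dots,\chi(Tw),\chi(w),\beta\bar\xi_1,\beta\bar\xi_2,\dots\big).$$

Comparing the coordinates of index $\nu+1$ in $x'$ and $Sx'$, we get

$$d(x',Sx')\ge\alpha\big(\chi(w)-1/\nu\big).$$

By (4.9) and (2.2), $w$ is within $B/\nu$ of $[\beta\rho_\nu,\theta_\nu]$, and $\beta\rho_\nu\ge aMh_1\ge2h_1$. Since $\chi$ is $1$-Lipschitz, (4.2) gives $\chi(w)\ge h_1/2-B/\nu$. Together with (4.10), this yields, for large $\nu$,

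$$d(x_n,Sx_n)\ge\frac{ah_1}2-\frac{B+1+4D}\nu\ge\frac{ah_1}4\ge\frac a{32B}\cdot\frac D{\sqrt{\log n}} .$$

The constant $B$ depends only on $a$, so we may take $c=a/(32B)$. $\square$

*Remark 4.3.*

1. Theorem 4.1 shows that the bound for nonexpansive mappings in Theorem 3.1 cannot be replaced by $o(1/\sqrt{\log n})$, even for one fixed mapping and one fixed starting point.

2. For a single prescribed value $n=\nu$, the example of Theorem 4.1 can be made compact. Intersect $C$ with the cone over $\Gamma_{\nu+1}$, and compose $T$ with the metric projection onto this compact convex set. This changes neither $A_\nu x$ nor $TA_\nu x$.

3. With $\alpha_j=\beta_j=1/2$, the examples of Theorem 4.2 satisfy all the hypotheses of [8, Theorem 3.1]. Under those hypotheses, therefore, no uniform bound on $d(x_n,Tx_n)$ has smaller order than the one in Theorem 3.2(i). Our argument uses unbounded step sizes, and it does not determine the optimal rate for (1.3) when $\{\lambda_n\}$ is constant.
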